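# Latent Processes Identification From Views That Miss Part of the State

Claude

*Autonomous unpublished manuscript*

## Abstract

Contrastive learning is known to recover a latent vector autoregressive process from nonlinear views when the views jointly determine the state and the loss matches the noise. Real sensors often miss some factors altogether. This raises two challenges: (i) the visible factors are in general not Markov of any order; (ii) their predictive distribution is a history-dependent mixture with no additive-noise form. We prove that the visible factors are still identifiable up to an affine map. They are recovered by every minimizer of a contrastive objective that requires prediction residuals to be independent of the remote past. The result allows any number of hidden factors, measurable mixing, overcomplete encoders, a single negative sample, and an unknown positive symmetric noise density with dependent coordinates and heavy tails. For independent non-Gaussian noise and generic coefficients, even one scalar view then determines the whole latent process, including the relations among hidden factors.

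## 1 Introduction

Many time series are recorded by several instruments, each responding nonlinearly to a few factors of one dynamical system. To learn how the factors influence one another, we must first undo these unknown responses.

Huang et al. [2023] study this problem for a latent vector autoregressive (VAR) process in their MuLTI framework. Their main theorem states that minimizers of a contrastive loss recover the latent variables up to an affine map. It assumes a differentiable mixing function, a noise law that matches the distance in the loss, and infinitely many negative samples. Above all, it assumes that the views together are an injective function of the *complete* latent vector. Recent multi-view results also need every factor to be covered, at least some of the time [Li et al., 2026; Gao and Sick, 2026]. Yet wearable sensors, for example, never measure most of the physiological variables that drive them.

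Hidden factors pose two challenges. First, they store information about the past, so in general no finite history makes the visible process Markov. Second, the next visible value is distributed as the noise convolved with a posterior over the hidden state. For non-Gaussian noise, the shape of that posterior changes with the history. Proofs that compare two additive-noise or exponential-family conditionals therefore do not apply.

We remove the coverage assumption in three steps:

1. We show that conditioning on rare events in the remote *observed* past can translate the latent trajectory by a noise-free solution of the dynamics. These translations move the visible factors in every direction.
2. We deduce that an optimal contrastive encoder is injective.
3. We show that an injective encoder is affine if its linear prediction residuals are independent of the remote past.

The first step is the main new ingredient. Together, the steps give Theorem 1. Theorem 2 then recovers individual factors and all causal relations. Complete proofs are in the Appendix.

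## 2 Methodology

### 2.1 Problem Formulation

The latent process $z_t\in\mathbb R^d$ and its views $x^1_t,\dots,x^V_t$, with $V\ge1$, are generated by

$$z_t=\sum_{\tau=1}^L A_\tau z_{t-\tau}+\epsilon_t,\qquad z^v_t=C^vz_t,\qquad x^v_t=g^v(z^v_t).\tag{1}$$

Each $C^v$ has $d_v\ge1$ linearly independent rows. In MuLTI these matrices select subsets of coordinates that cover $\{1,\dots,d\}$. We impose no such cover.

Let the rows of $C\in\mathbb R^{k\times d}$ be a basis of the sum of the row spaces of the $C^v$. We call $y_t=Cz_t$ the *visible factors*. The other $d-k$ dimensions are *hidden*. They may drive the visible factors and be driven by them.

Write $A(\omega)=I-\sum_\tau A_\tau\omega^\tau$. We assume:

- **(A1)** The process is stable, meaning $\det A(\omega)\ne0$ for $|\omega|\le1$. The matrix $A_L$ is invertible, and $z$ is the stationary solution.
- **(A2)** The $\epsilon_t$ are i.i.d. with an almost everywhere positive density, and $\mathbb E\log(1+\|\epsilon_t\|)<\infty$.
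- **(A3)** Either $\epsilon_t$ and $-\epsilon_t$ have the same law, or $\det A(\omega)$ has no positive real zero.
- **(A4)** Each $g^v$ is a Borel injection into a Euclidean space.

The noise assumptions cover every density proportional to $e^{-\|\epsilon\|^\alpha}$, for any norm and any $\alpha>0$. They also cover Cauchy noise.

### 2.2 Contrastive Learning Module

A Borel encoder $r^v$ produces $\hat z^v_t=r^v(x^v_t)\in\mathbb R^{\hat d_v}$. We write $\hat z_t$ for the concatenation over views, so a shared factor may appear several times.

Fix a number $M\ge1$ of negative samples. For random vectors $X,Y$, define the InfoNCE loss [van den Oord et al., 2018] with a learned critic:

$$\mathcal N(X;Y)=\inf_\phi\ \mathbb E\left[-\log\frac{e^{\phi(X,Y)}}{e^{\phi(X,Y)}+\sum_{i=1}^Me^{\phi(X_i^-,Y)}}\right].$$

Here $\phi$ ranges over real Borel functions, and the $X_i^-$ are i.i.d. copies of $X$, independent of $(X,Y)$. We contrast each view with histories of every length:

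$$\mathcal L_{\rm contr}(r)=\sum_{v=1}^V\sum_{n\ge1}2^{-n}\,\mathcal N(\hat z^v_0;\hat z_{-n:-1}).$$

This term prevents loss of information. The transition module will fix the coordinates.

### 2.3 Parametric Causal Transitions With a Gap

The transition $f=(B_1,\dots,B_K)$ is linear and stable, meaning $\det(I-\sum_\tau B_\tau\omega^\tau)\ne0$ for $|\omega|\le1$. Its residual is

$$\hat\epsilon_t=\hat z_t-\sum_{\tau=1}^KB_\tau\hat z_{t-\tau}.$$

With hidden factors, the residual cannot in general be independent of the immediate past (Section 3). We therefore ask for independence only across a gap of $m$ steps, as in the use of delayed outputs as instruments [Söderström and Stoica, 1983]. A second critic acts as a discriminator:

$$\mathcal L_{\mathcal D}(r,f)=\sum_{n\ge1}2^{-n}\Big[\log(M+1)-\mathcal N(\hat\epsilon_{m:m+n};\hat z_{-n:0})\Big].$$

The objective is $\mathcal L=\mathcal L_{\rm contr}+\beta\mathcal L_{\mathcal D}$, with any $\beta>0$.

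**Theorem 1 (Minimizers recover the visible factors despite hidden ones).** *Assume (A1)–(A4). Let $M\ge1$, $\hat d_v\ge d_v$, and $K,m\ge dL$.*

1. *The objective $\mathcal L$ attains its minimum. Every minimizer satisfies*
$$\hat z^v_t=U^vz^v_t+c^v\quad\text{almost surely, for every view }v,$$
*where $U^v$ has full column rank. Hence $\hat z_t=Uy_t+c$ with $U$ of full column rank.*
2. *If nothing is hidden and we take $C=I$, the same holds with $K=L$ and any $m\ge1$. In that case $B_\tau U=UA_\tau$ for every $\tau$.*

The learner needs only upper bounds on the dimensions and the lag. The table compares the two guarantees.

| | Huang et al. [2023], Theorem 1 | Theorem 1 |
|---|---|---|
| Factors seen by no view | none | any number |
| Noise density | matched to the loss | unknown, subject to (A2)–(A3) |
| Mixing | differentiable | Borel |
| Invertible transition matrices | all | only $A_L$ |
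| Negative samples | $M\to\infty$ | any $M\ge1$ |
| Latent dimension | known | upper bound |

The settings differ in two further ways. Our objective replaces MuLTI's fixed distance by learned critics and a gap. We also use the stationary law of (1), whereas their proof postulates a uniform marginal on a convex body.

The result has a form that does not mention any objective.

**Corollary 1 (Equivalent models have affinely related views).** *Assume (A1)–(A4). Suppose a second stationary model of the form (1) generates the same law of the observed process. It may have any dimension, any lag, any stable transition, any i.i.d. noise with a finite logarithmic moment, and any Borel injective view maps $\tilde g^v$. Then each $(\tilde g^v)^{-1}\circ g^v$ agrees almost everywhere with an injective affine map.*

### 2.4 Merge Operation and Hidden Relations

After Theorem 1, merging is linear algebra. The affine functions of $\hat z^v_t$ are exactly the affine functions of $z^v_t$. Intersecting these spaces over any group of views gives the factors shared by that group. In particular, the shared dimension need not be supplied.

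To recover individual factors, suppose that $C^v$ selects the coordinates in a set $S^v$, and that $C$ selects $S=\bigcup_vS^v$. We use two conditions:

- **(G1)** The matrix $\begin{bmatrix}A(\omega)\\ C\end{bmatrix}$ has rank $d$ for every $\omega\in\mathbb C$.
- **(G2)** No column of $CA_L^{-1}$ is zero, and no column of $CA_1$ with index outside $S$ is zero.

An *explanation* of $\hat z$ is a process $(U'C'z'_t+c')_t$ with the same law as $(\hat z_t)_t$. Here $U'$ has full column rank, $C'$ selects coordinates, and $z'$ is a stable stationary VAR with dimension $d'$, lag $L'$ and matrices $A'_\tau$. Its i.i.d. noise has independent coordinates, each with a density and a finite logarithmic moment.

**Theorem 2 (Any nonempty set of views determines all causal relations).** *Let $\hat z$ come from a minimizer in Theorem 1. Suppose the coordinates of $\epsilon_t$ are independent and non-Gaussian, and that (G1)–(G2) hold. Then every explanation with $d'\le d$ and $L'\le L$ has $d'=d$, $L'=L$, and*

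$$A'_\tau=\Pi A_\tau\Pi^{-1}\quad(1\le\tau\le L),\qquad U'C'\Pi=UC,$$

*for one scaled permutation matrix $\Pi$. For each $d$, $L$ and $S\ne\emptyset$, conditions (G1)–(G2) hold for Lebesgue-almost every $(A_1,\dots,A_L)$.*

Thus the true process is the unique smallest explanation. A left inverse of $U'$ returns the visible factors up to order, scale and shift. The nonzero columns in the $v$-th block of $U'C'$ give the set $S^v$, under the same relabeling.

## 3 Examples

**One hidden driver.** Take independent unit-variance Laplace noises and

$$z_{1,t}=\tfrac12z_{1,t-1}+z_{2,t-1}+\epsilon_{1,t},\qquad z_{2,t}=\tfrac12z_{2,t-1}+\epsilon_{2,t},\qquad x_t=g(z_{1,t}).$$

All our assumptions hold for any Borel injection $g$. This one view therefore identifies $z_1$ up to an affine map and the full transition matrix up to rescaling of the factors.

**The gap is needed.** In the same example, suppose an injective encoder and a stable transition had $\mathcal L_{\mathcal D}=0$ with $m=1$. By Proposition 1 in the Appendix, the encoder is affine in $z_1$. Some nonzero polynomial filter $b$ then whitens $z_1$. With $D(\omega)=(1-\omega/2)(1-\omega^{-1}/2)$, comparison of spectral densities gives

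$$b(\omega)b(\omega^{-1})\,(1+D(\omega))=\sigma^2D(\omega)^2,\qquad\sigma>0.$$

This identity fails at any zero of $1+D$.

**A rank condition is needed.** If we drop the invertibility of $A_L$, a visible factor can be white noise independent of all the others. Any Borel bijection of that factor then gives an equivalent model.

## 4 Related Works

**Multi-view representation learning.** Gresele et al. [2020] identify shared sources from noisy views, and D. Yao et al. [2024] identify shared blocks up to nonlinear maps. MuLTI [Huang et al., 2023] adds latent dynamics. Li et al. [2026] identify which groups of observations express each factor, assuming that the joint observation map is an embedding. Gao and Sick [2026] allow intermittent occlusion, but require one mode in which the channels cover every factor. Our hidden factors are never measured.

**Identifiability.** The proof in MuLTI builds on Zimmermann et al. [2021]. For injective mixing, W. Yao et al. [2022] treat generalized Laplace noise, while González Laiz et al. [2025] and Tolle et al. [2026] treat Gaussian noise with nonlinear dynamics. Chen et al. [2024] allow non-invertible mixing if a window of observations determines the latent state.

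Mikulasch and Zenke [2026] allow nuisance variables and assume exponential-family predictive laws. Our objective follows their separation of an information term from a term that fixes coordinates. With Gaussian noise, hidden factors leave the predictive law Gaussian, so their approach remains applicable. Theorem 1 needs no such form.

Saengkyongam et al. [2024] obtain affine identification from residuals that are invariant to *observed* exogenous actions. We construct the required shifts from the past of the process. Gao and Sick [2026, Proposition 6] show that a continuous code of linear growth is affine if its mean residual, given the *full* preceding state, is constant. Step 3 of our Proposition 1 uses the same idea: smoothness and contraction force a polynomial, and a growth bound limits its degree.

**Hidden processes.** Geiger et al. [2015] use overcomplete independent component analysis to identify parts of a VAR transition matrix with hidden components. Salehkaleybar et al. [2018] recover latent graphs under structural restrictions. Both observe the visible factors directly. Theorem 2 follows the approach of Geiger et al., which Theorem 1 makes available under nonlinear mixing. Blind inversion of Wiener systems [Taleb et al., 2001] is a related problem with one source and an invertible filter.

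## 5 Conclusion

Views need not cover a latent VAR process for their factors to be affinely identifiable, and the noise law need not be known. The remote past supplies the variation that identification requires.

Our results concern population minimizers, linear latent dynamics and histories of unbounded length. We give no finite-sample guarantee, and we do not know whether (A3) can be removed.

## References

- G. Chen et al. CaRiNG: Learning temporal causal representation under non-invertible generation process. ICML, 2024.
- S. Gao and B. Sick. Visibility patterns as a source of identifiability in causal representation learning. arXiv:2612.37461, 2026.
- P. Geiger, K. Zhang, M. Gong, D. Janzing and B. Schölkopf. Causal inference by identification of vector autoregressive processes with hidden components. ICML, 2015.
- R. González Laiz, T. Schmidt and S. Schneider. Self-supervised contrastive learning performs non-linear system identification. ICLR, 2025.
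- L. Gresele et al. The incomplete Rosetta stone problem: Identifiability results for multi-view nonlinear ICA. UAI proceedings, 2020.
- Z. Huang, H. Wang, J. Zhao and N. Zheng. Latent processes identification from multi-view time series. IJCAI, 2023.
- A. Kagan, Y. Linnik and C. R. Rao. *Characterization Problems in Mathematical Statistics*. Wiley, 1973.
- X. Li, K. Zhang and Y. Zheng. Where latents belong and how they flow: Joint identification of structural roles. arXiv:2610.23074, 2026.
- Z. Ma and M. Collins. Noise contrastive estimation and negative sampling for conditional models. EMNLP, 2018.
- F. Mikulasch and F. Zenke. Predictive self-supervised learning provably identifies stochastic signals under nuisance. arXiv:2609.37789, 2026.
- A. van den Oord, Y. Li and O. Vinyals. Representation learning with contrastive predictive coding. arXiv:1807.03748, 2018.
- S. Saengkyongam, E. Rosenfeld, P. Ravikumar, N. Pfister and J. Peters. Identifying representations for intervention extrapolation. ICLR, 2024.
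- S. Salehkaleybar, J. Etesami, N. Kiyavash and K. Zhang. Learning vector autoregressive models with latent processes. AAAI, 2018.
- T. Söderström and P. Stoica. *Instrumental Variable Methods for System Identification*. Springer, 1983.
- A. Taleb, J. Solé and C. Jutten. Quasi-nonparametric blind inversion of Wiener systems. IEEE Trans. Signal Processing, 2001.
- H. Tolle et al. Identifying neural dynamics using nonlinear interventional state space models. arXiv:2611.08113, 2026.
- D. Yao et al. Multi-view causal representation learning with partial observability. ICLR, 2024.
- W. Yao, Y. Sun, A. Ho, C. Sun and K. Zhang. Learning temporally causal latent processes from general temporal data. ICLR, 2022.
- R. Zimmermann, Y. Sharma, S. Schneider, M. Bethge and W. Brendel. Contrastive learning inverts the data generating process. ICML, 2021.

## Appendix A. Notations and Terminology

| Symbol | Meaning |
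|---|---|
| $y_t\in\mathbb R^k$ | visible factors, with $z^v_t=R^vy_t$ |
| $s_t\in\mathbb R^N$; $F,G,H$ | state and matrices of Eq. (2) |
| $y^{[u]}_t=y_t+HF^tu$ | visible path translated by a noise-free solution |
| $h^v=r^v\circ g^v$ | map from true to learned factors of view $v$ |
| $h(y)=(h^v(R^vy))_v$ | map with $\hat z_t=h(y_t)$ |
| $\overset d=$ | equality in law |

A map is *essentially injective* if it is injective on a Borel set of full Lebesgue measure. We use the Lusin–Souslin theorem without further comment: a Borel injection between Borel subsets of Euclidean spaces has a Borel image and a Borel inverse.

## Appendix B. Proofs

### B.1 Assumptions

We assume (A1)–(A4) throughout. Stacking $s_t=(z_t,\dots,z_{t-L+1})$ gives

$$s_t=Fs_{t-1}+G\epsilon_t,\qquad y_t=Hs_t,\qquad HG=C.\tag{2}$$

The matrix $F$ is invertible. Its eigenvalues are reciprocals of zeros of $\det A$, so its spectral radius is less than one. By the logarithmic moment, $s_t=\sum_{j\ge0}F^jG\epsilon_{t-j}$ converges almost surely. The vector $\zeta=\sum_{j=0}^{L-1}F^jG\epsilon_{-j}$ is an invertible linear image of $(\epsilon_0,\dots,\epsilon_{1-L})$, so it has a density.

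We pass to the quotient by the $F$-invariant subspace $\bigcap_{j\ge0}\ker HF^j$ and keep the same notation. Equation (2), the stated properties of $F$ and the existence of a density for $\zeta$ are preserved. The new state space $\mathbb R^N$ is observable, so there are matrices $\Gamma_j$ with

$$\sum_{j=0}^{N-1}\Gamma_jHF^j=I.\tag{3}$$

### B.2 Proof of Theorem 1

We begin with standard properties of the contrastive loss; compare Ma and Collins [2018].

**Lemma 1 (The contrastive loss detects dependence and information loss).**

(a) *$\mathcal N(X;Y)\le\log(M+1)$, with equality exactly when $X$ and $Y$ are independent.*

(b) *Suppose the law of $(X,Y)$ has a positive density $\rho$ relative to the product of its marginals. Let $X'$ and $Y'$ be Borel functions of $X$ and $Y$ respectively. Then $\mathcal N(X';Y')\ge\mathcal N(X;Y)$. If equality holds, then for every bounded Borel $\Psi$,*

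$$\mathbb E\big[\Psi(X)-\mathbb E[\Psi(X)\mid X']\ \big|\ Y\big]=0.$$

*Proof.* Insert $X$ at a uniform position $J$ among the negatives, obtaining $X_0,\dots,X_M$. The loss of a critic is the cross-entropy of its softmax prediction of $J$.

(a) The zero critic has loss $\log(M+1)$. Under independence the posterior of $J$ is uniform, so no critic does better. Conversely, suppose the zero critic is optimal. The derivative of the loss at zero in a bounded direction $\phi$ is

$$\frac M{M+1}\big(\mathbb E\phi(X_1^-,Y)-\mathbb E\phi(X,Y)\big).$$

It vanishes for every such $\phi$, which gives independence.

(b) The posterior of $J$ is $\rho(X_j,Y)/\sum_i\rho(X_i,Y)$, and the critic $\log\rho$ attains it. The same holds for $(X',Y')$, whose density ratio $\rho'$ is also positive. The difference of the two optimal losses is the expected Kullback–Leibler divergence between these posteriors, so it is nonnegative.

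If the difference is zero, then

$$\frac{\rho(X_0,Y)}{\rho'(X_0',Y')}=\frac{\rho(X_1,Y)}{\rho'(X_1',Y')}$$

almost surely. By positivity this also holds under the product law, so the quotient depends on $Y$ alone. Both density ratios integrate to one in their first variable. Hence $\rho(X,Y)=\rho'(X',Y')$. The claim follows because $\Psi(X)-\mathbb E[\Psi(X)\mid X']$ is orthogonal to every integrable function of $X'$. ∎

**Lemma 2 (The stationary law is smooth).**

(a) *For $t_0\le t_1$ we have $y_{t_0:t_1}=\Lambda s_{t_0-1}+\xi$, where $\Lambda s=(HF^{t-t_0+1}s)_{t_0\le t\le t_1}$. The vector $\xi$ is independent of $(s_t)_{t<t_0}$ and has an almost everywhere positive density.*

(b) *Every surjective linear image of $s_0$ has a smooth density whose derivatives of all orders are integrable.*

*Proof.* (a) The vector $\xi$ is a block triangular linear function of $\epsilon_{t_0:t_1}$. Its diagonal blocks equal $C$, so the function is surjective.

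(b) Let $\pi$ be the law of $s_0$, put $\Phi=F^L$, and write $\Phi\mu$ for the image of a measure $\mu$. Then $\pi=p_\zeta*\Phi\pi$, where $p_\zeta$ is the density of $\zeta$. Note that $\|\Phi^{-1}\|>1$.

Fix $n\ge1$ and $0<\eta<\|\Phi^{-1}\|^{-n}$. Write $p_\zeta=\varphi+\varrho$ with $\varphi\in C_c^\infty$ and $\|\varrho\|_1\le\eta$. Iteration gives

$$\pi=\sum_{j\ge0}(\varrho*\Phi\varrho*\dots*\Phi^{j-1}\varrho)*\Phi^j\varphi*\Phi^{j+1}\pi,$$

because the remainder after $j$ terms has total variation norm at most $\eta^j$. The derivatives of order at most $n$ of the $j$-th term have $L^1$ norm $O(\eta^j\|\Phi^{-1}\|^{jn})$, which is summable.

Thus the density of $\pi$ lies in $W^{n,1}$ for every $n$. Linear changes of coordinates and marginalization preserve this property, and Sobolev embedding gives smoothness. ∎

The next lemma is the core of the argument.

**Lemma 3 (The remote past translates the visible factors).** *There is a linear subspace $\mathcal R\subseteq\mathbb R^N$ with $F\mathcal R=\mathcal R$ and $H\mathcal R=\mathbb R^k$ that has the following property. Let $\Psi$ be a bounded Borel function of finitely many $y_t$. If $\mathbb E[\Psi(y)\mid y_{\le-n}]$ is constant for some $n$, then*

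$$\mathbb E\Psi(y^{[u]})=\mathbb E\Psi(y)\qquad\text{for every }u\in\mathcal R.$$

*Proof.* Give the path space $(\mathbb R^N)^{\mathbb Z}$ its product topology, and let $P$ be the law of $(s_t)$. Let $T_u$ be the homeomorphism $(s_t)\mapsto(s_t+F^tu)$, and put $P_u=T_uP$.

An *$n$-weight* is a nonnegative measurable function $w$ of $y_{\le-n}$ with $\mathbb Ew=1$. Let $\mathcal C_n$ be the weak closure of the set of laws $wP$, where $w$ is an $n$-weight. These sets decrease with $n$. Define

$$\mathcal R=\{u:\ P_u\in\mathcal C_n\text{ for all }n\ge1\}.$$

*Step 1: $T_u\mathcal C_n\subseteq\mathcal C_n$ for $u\in\mathcal R$.* Bounded continuous $n$-weights depending on finitely many $y_t$ are $L^1$-dense among all $n$-weights. Since $T_u$ acts continuously on laws, it suffices to treat $wP$ for such a weight.

We have $T_u(wP)=w'P_u$, where $w'=w\circ T_{-u}$ is a bounded continuous function of the same $y_t$. Choose $n$-weights $w_j$ with $w_jP\to P_u$. Then $w'w_jP\to w'P_u$ weakly, and the total masses tend to one. Normalizing proves the claim.

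*Step 2: $\mathcal R$ is a subspace.* The set $\mathcal R$ is closed and contains $0$. By Step 1 it is closed under addition. The time shift $(s_t)\mapsto(s_{t+1})$ maps $\mathcal C_n$ onto $\mathcal C_{n+1}$ and $P_u$ to $P_{Fu}$. Hence $F\mathcal R=\mathcal R$.

The set $\mathcal R_0=\mathcal R\cap(-\mathcal R)$ is a closed subgroup of $\mathbb R^N$ with $F\mathcal R_0=\mathcal R_0$. Its identity component is a linear subspace, is open in $\mathcal R_0$, and is mapped onto itself by $F$. For $u\in\mathcal R_0$ we have $F^nu\to0$. So $F^nu$ eventually lies in that component, and therefore $u$ does too. Thus $\mathcal R_0$ is a subspace.

If the noise is symmetric, the map $s\mapsto-s$ preserves $P$ and every $\mathcal C_n$. Then $\mathcal R=\mathcal R_0$.

In the other case of (A3), $F$ has no positive real eigenvalue. Let $\bar{\mathcal R}$ and $\bar F$ be the induced set and map on $\mathbb R^N/\mathcal R_0$. The set $\bar{\mathcal R}$ is a closed semigroup with $\bar{\mathcal R}\cap(-\bar{\mathcal R})=\{0\}$. Suppose it contains some $\bar u\ne0$. The nonzero vectors $\bar F^n\bar u$ tend to zero. Taking positive integer multiples shows that $\bar{\mathcal R}$ contains the ray in any limiting direction of these vectors.

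Hence $\{x:\mathbb R_{\ge0}x\subseteq\bar{\mathcal R}\}$ is a nonzero closed pointed convex cone, invariant under the invertible map $\bar F$. Brouwer's theorem, applied to a compact base of this cone, gives a positive eigenvalue of $\bar F$. This is a contradiction, so again $\mathcal R=\mathcal R_0$.

*Step 3: $H\mathcal R=\mathbb R^k$.* Suppose instead that some $\theta\ne0$ is orthogonal to $H\mathcal R$. We construct an element of $\mathcal R$ that is nonzero and orthogonal to $\mathcal R$.

First we produce a large state and locate it from observations. By Lemma 2(a), the event $E_i=\{\theta^\top y_0>i\}$ has positive probability for each $i\ge1$. By (3), $\tilde s=\sum_{j<N}\Gamma_jy_j$ differs from $s_0$ by a linear function of $\epsilon_{1:N}$. The variable $\lambda=\log(1+\sum_{j=1}^N\|\epsilon_j\|)$ is integrable and independent of $E_i$.

Partition $\mathbb R^N$ into unit cubes. By averaging, there is a cube $D_i$ such that $E_i'=E_i\cap\{\tilde s\in D_i\}$ has positive probability and $\mathbb E[\lambda\mid E_i']\le\mathbb E\lambda$. Let $\kappa_i$ be the center of $D_i$. Under the conditional laws given $E_i'$, the vector $\epsilon_{1:N}$ is tight as $i$ varies. Consequently

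$$s_0-\kappa_i\quad\text{and}\quad s_N-F^N\kappa_i\quad\text{are tight under these laws.}\tag{4}$$

Since $\theta^\top Hs_0>i$ on $E_i'$, we get $\theta^\top H\kappa_i\to\infty$. Therefore $\operatorname{dist}(\kappa_i,\mathcal R)\to\infty$.

Next we let the state decay. Let $n_i$ be the first $n\ge0$ with $\operatorname{dist}(F^n\kappa_i,\mathcal R)\le1$. Because $F\mathcal R=\mathcal R$, one application of $F$ divides the distance to $\mathcal R$ by at most $\|F^{-1}\|$. Thus $n_i\to\infty$, and for large $i$,

$$F^{n_i}\kappa_i=u_i+u_i^\perp,\qquad u_i\in\mathcal R,\quad u_i^\perp\perp\mathcal R,\quad\|F^{-1}\|^{-1}\le\|u_i^\perp\|\le1.$$

Pass to a subsequence with $u_i^\perp\to u^\perp\ne0$.

Finally we cancel the possibly large component $u_i$. Let $Q_i$ be the law of $(s_{t+n_i})_t$ given $E_i'$. This event depends only on $y_{\le N}$, so $Q_i\in\mathcal C_{n_i-N}$. By Steps 1 and 2, also $T_{-u_i}Q_i\in\mathcal C_{n_i-N}$. For fixed $t$ and large $i$,

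$$s_{t+n_i}-F^tu_i=F^tu_i^\perp+F^{t+n_i-N}(s_N-F^N\kappa_i)+\sum_{j=0}^{t+n_i-N-1}F^jG\epsilon_{t+n_i-j}.$$

By (4), the middle term tends to zero in conditional probability. The last sum involves only noise after time $N$, which is independent of $E_i'$. Jointly over any finite set of times, it converges in law to the stationary process.

Hence $T_{-u_i}Q_i\to P_{u^\perp}$ weakly. It follows that $P_{u^\perp}\in\mathcal C_n$ for every $n$, so $u^\perp\in\mathcal R$. This is the desired contradiction.

*Step 4: Borel test functions.* Let $\Psi$ depend on $y_{t_0:t_1}$. Enlarging $n$ preserves the hypothesis, so assume $n\ge1$ and $-n<t_0$. In the notation of Lemma 2(a), the function $\psi(s)=\mathbb E\Psi(\Lambda s+\xi)$ is bounded. It is continuous because $\xi$ has a density. For every $n$-weight $w$,

$$\mathbb E[w\,\psi(s_{t_0-1})]=\mathbb E[w\,\Psi(y)]=\mathbb E\Psi(y).$$

Passing to the weak limit $P_u$ gives $\mathbb E\psi(s_{t_0-1}+F^{t_0-1}u)=\mathbb E\Psi(y)$. The left side equals $\mathbb E\Psi(y^{[u]})$. ∎

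**Proposition 1 (Independence across a gap forces an affine encoder).** *Let $h$ be an essentially injective Borel map from $\mathbb R^k$ to a Euclidean space, and let $\hat z_t=h(y_t)$. Suppose that, for some stable $f$ of any order and some $m$, the residuals $(\hat\epsilon_t)_{t\ge m}$ are jointly independent of $y_{\le0}$. Then $h(y)=Uy+c$ almost everywhere, with $U$ injective.*

*Proof.* Let $p$ be the density of $y_0$, and let $\nu_a$ be the law of $h(y_0+a)$.

*Step 1: each $\nu_a$ is a translate of $\nu_0$.* For $u\in\mathcal R$, put

$$Z^u_t=\big(h(y^{[u]}_t),\dots,h(y^{[u]}_{t-K+1})\big),\qquad e^u_t=Z^u_t-\mathbf BZ^u_{t-1},$$

where $\mathbf B$ is the companion matrix of $f$. Then $e^0_t=(\hat\epsilon_t,0,\dots,0)$. By stationarity, any finite collection of residuals is independent of $y_{\le-n}$ for large $n$. Lemma 3 therefore shows that the processes $e^u$ and $e^0$ have the same law.

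Consider the identity

$$Z^u_0-\mathbf B^nZ^u_{-n}=\sum_{j=0}^{n-1}\mathbf B^je^u_{-j}.$$

For $u=0$, stability and stationarity show that the sums converge in probability to $Z^0_0$. For general $u$ the sums have the same joint law. So they are Cauchy in probability, and their limit is distributed as $Z^0_0$.

It follows that $\mathbf B^nZ^u_{-n}$ converges in probability. Since $Z^u_{-n}$ is a function of $\epsilon_{\le-n}$, Kolmogorov's zero–one law makes the limit a constant $\gamma(u)$. Thus

$$Z^u_0\overset d=Z^0_0+\gamma(u).$$

The processes $(Z^u_{t+1})_t$ and $(Z^{Fu}_t)_t$ have the same law, so

$$\gamma(Fu)=\mathbf B\gamma(u).\tag{5}$$

Since $H\mathcal R=\mathbb R^k$, the first block shows that every $\nu_a$ is the translate of $\nu_0$ by some vector $b(a)$. This vector is unique, because no probability law is invariant under a nonzero translation. In particular $b(0)=0$, and the blocks of $\gamma(u)$ are $b(HF^{-j}u)$ for $0\le j<K$.

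*Step 2: $b$ is smooth and grows at most linearly.* Translation is continuous in $L^1$. So there is $\delta>0$ such that $|\nu_a(E)-\nu_{a'}(E)|\le1/2$ for all Borel $E$ whenever $\|a-a'\|\le\delta$.

Choose a ball $D$ with $\nu_0(D)>3/4$. For such $a,a'$, the law $\nu_{a'}$ gives mass above $1/4$ to $D+b(a)$ and above $3/4$ to $D+b(a')$. These balls must meet, so $\|b(a)-b(a')\|\le\operatorname{diam}D$. Chaining gives $\|b(a)\|=O(1+\|a\|)$.

If $a_j\to a$, then $b(a_j)$ is bounded, and each of its limit points translates $\nu_0$ to $\nu_a$. Thus $b$ is continuous. If $\chi$ is the characteristic function of $\nu_0$, then

$$\chi(\theta)\,e^{\mathrm i\theta^\top b(a)}=\int e^{\mathrm i\theta^\top h(y)}p(y-a)\,dy.$$

The right side is smooth in $a$ by Lemma 2(b). Since $\chi$ is nonzero near the origin and $b$ is continuous, $b$ is smooth.

*Step 3: $b$ is linear.* Let $W$ be the span of $\gamma(\mathcal R)$. If $W=\{0\}$, then $b=0$ and there is nothing to prove. Otherwise (5) and $F\mathcal R=\mathcal R$ show that $\mathbf B$ restricts to an invertible map $\mathbf B_W$ of $W$. Differentiating $\gamma(u)=\mathbf B_W^{-n}\gamma(F^nu)$ on $\mathcal R$ gives

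$$\|\nabla^j\gamma(u)\|\le\|\mathbf B_W^{-1}\|^n\,\|F^n\|^j\,\|\nabla^j\gamma(F^nu)\|.$$

The norms $\|F^n\|$ decay geometrically. For a sufficiently large fixed $j$, the right side therefore tends to zero as $n\to\infty$. So $\gamma$ is a polynomial. It grows at most linearly and vanishes at zero, so it is linear. Since $H\mathcal R=\mathbb R^k$, we obtain $b(a)=Ua$ for a matrix $U$.

*Step 4: $h$ is affine.* If $Ua=0$, then $\nu_a=\nu_0$. Essential injectivity gives $y_0+a\overset d=y_0$, so $a=0$. Thus $U$ is injective. Choose linear coordinates in the target such that $Ua=(a,0)$, and write $h=(h_1,h_2)$. The second block may be absent.

Since $p>0$ almost everywhere, all the laws $\nu_a$ are equivalent. Averaging them over a Gaussian $a$ shows that $\nu_0$ is equivalent to $d\xi\otimes\mu(d\eta)$, where $\mu$ is the law of $h_2(y_0)$. Let $q(\xi,\eta)>0$ be its density. Then $\int q(\xi,\eta)\,d\xi=1$ for $\mu$-almost every $\eta$.

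An essentially injective map preserves likelihood ratios. By Fubini's theorem, for almost every $(y,a)$,

$$\frac{p(y-a)}{p(y)}=\frac{q(h_1(y)-a,\ h_2(y))}{q(h(y))}.$$

Integrating over $a$ gives $p(y)=q(h(y))$. Hence, for almost every $y$, the density $q(\cdot,h_2(y))$ is the translate of $p$ by $h_1(y)-y$.

Let $c(\eta)$ be the vector of coordinatewise medians of $q(\cdot,\eta)$ minus that of $p$. This function is measurable, and almost everywhere

$$h_1(y)-y=c(h_2(y)),\qquad q(\xi,\eta)=p(\xi-c(\eta)).$$

By the second identity, $h_1(y_0)-c(h_2(y_0))$ is independent of $h_2(y_0)$. By the first, this variable is $y_0$. So $h_2(y_0)$ is independent of itself and is therefore constant. Then $h_1(y)-y$ is constant as well. ∎

**Proof of Theorem 1.**

*The minimum is attained.* By Lemma 2(a), each pair $(z^v_0,y_{-n:-1})$ has an almost everywhere positive density. Lemma 1 gives, term by term,

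$$\mathcal L_{\rm contr}\ge\sum_v\sum_{n\ge1}2^{-n}\mathcal N(z^v_0;y_{-n:-1}),\qquad\mathcal L_{\mathcal D}\ge0.\tag{6}$$

Take $r^v=(g^v)^{-1}$, padded with zeros and set to zero off the image of $g^v$. Then $\hat z_t=U_0y_t$ with $U_0$ injective, and the first bound is attained.

Define $f$ by $I-\sum_\tau B_\tau\omega^\tau=\det A(\omega)\cdot I$. It is stable and has order $dL\le K$. Its residual is the noise passed through the filter $U_0C\operatorname{adj}A(\omega)$, whose degree is at most $(d-1)L<m$. The residuals at times $t\ge m$ thus depend only on $\epsilon_{\ge1}$, and $\mathcal L_{\mathcal D}=0$.

In the setting of part 2, take instead $B_\tau=U_0A_\tau U_0^+$, where $U_0^+$ is a left inverse. This transition is stable and has residual $U_0\epsilon_t$.

In both cases, every minimizer attains equality in every term of (6).

*Minimizers are essentially injective.* Fix a view $v$. Let $p_v$ be the density of $z^v_0$, which is continuous and almost everywhere positive by Lemma 2. For bounded Borel $\Psi$, choose a bounded Borel $\bar\Psi$ with $\bar\Psi(\hat z^v_0)=\mathbb E[\Psi(z^v_0)\mid\hat z^v_0]$.

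Lemma 1(b) for all $n$, together with martingale convergence, shows that $\Psi(z^v_0)-\bar\Psi(h^v(z^v_0))$ has conditional mean zero given $y_{\le-1}$. Lemma 3 then gives

$$\mathbb E\Psi(z^v_0+a)=\mathbb E\bar\Psi(h^v(z^v_0+a))\qquad\text{for all }a\in\mathbb R^{d_v}.$$

Put $\ell_a=p_v(z^v_0-a)/p_v(z^v_0)$. The last identity says that

$$\mathbb E[\ell_a\Psi(z^v_0)]=\mathbb E\big[\mathbb E[\ell_a\mid\hat z^v_0]\,\Psi(z^v_0)\big]$$

for every $\Psi$. So $\ell_a$ is almost surely a function of $\hat z^v_0$.

Take a Borel set of full measure on which $p_v>0$ and these representations hold for all rational $a$. If $x,x'$ lie in this set and $h^v(x)=h^v(x')$, continuity gives

$$\frac{p_v(x-a)}{p_v(x)}=\frac{p_v(x'-a)}{p_v(x')}\qquad\text{for all }a.$$

Integration over $a$ gives $p_v(x)=p_v(x')$. Thus $p_v$ has period $x-x'$, which forces $x=x'$.

So every $h^v$ is essentially injective. Each $R^v$ is surjective and their stack is injective, so $h$ is essentially injective too.

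*Minimizers are affine.* By Lemma 1(a), $\mathcal L_{\mathcal D}=0$ makes $(\hat\epsilon_t)_{t\ge m}$ independent of $\hat z_{\le0}$. By essential injectivity, it is independent of $y_{\le0}$. Proposition 1 gives $h(y)=Uy+c$ with $U$ injective.

The $v$-th block of $h$ is invariant under translations in $\ker R^v$. Hence it has the form $U^vR^vy+c^v$. Essential injectivity of $h^v$ forces $U^v$ to be injective. This proves part 1 and the first assertion of part 2.

*The transition in part 2.* When $C=I$, the state $s_t$ is the full stack of lags. Let $\Delta$ be the block row $(UA_\tau-B_\tau U)_{\tau=1}^L$. Then

$$\hat\epsilon_m=\text{const}+U\epsilon_m+\Delta s_{m-1}=\Delta F^{m-1}s_0+(\text{a function of }\epsilon_{1:m}).$$

Independence from $s_0$ forces $\Delta F^{m-1}s_0$ to be almost surely constant. Since $s_0$ has a density and $F$ is invertible, $\Delta=0$. ∎

**Proof of Corollary 1.** Use $r^v=(\tilde g^v)^{-1}$. The observation $x^v_t$ lies in the image of $\tilde g^v$ almost surely, so $h^v$ is essentially injective. The process $\hat z$ has the law of the second model's concatenated view factors. The determinant filter of that model, used as above, gives a stable $f$ with $\mathcal L_{\mathcal D}=0$ for some $m$. The step "Minimizers are affine" uses only these two facts. ∎

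### B.3 Proof of Theorem 2

We use the following published result.

**Lemma 4 (Kagan, Linnik and Rao [1973, Theorem 10.3.1]).** *Let the finite sums $\sum_ia_i\xi_i$ and $\sum_jb_j\eta_j$ have the same law up to translation. In each sum, let the scalar random variables be independent and nondegenerate, and let the coefficient vectors be nonzero and pairwise nonproportional. If $a_i$ is proportional to no $b_j$, then $\xi_i$ is Gaussian.*

Proportional vectors within one sum can be merged. By Cramér's theorem, a merged variable is non-Gaussian if one of its terms is. So a nonzero vector carrying a non-Gaussian variable always has a proportional partner in the other sum.

**Proof of Theorem 2.** Let $C'$ select the set $S'$. Both $|S|$ and $|S'|$ equal the dimension of the affine hull of the support of $\hat z_0$, so $|S|=|S'|$. Write $e_j$ for the standard basis vectors, and define

$$T(\omega)=UCA(\omega)^{-1},\qquad T'(\omega)=U'C'A'(\omega)^{-1}.$$

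Near zero, $A^{-1}=I+A_1\omega+O(\omega^2)$. Near infinity, $A^{-1}=-A_L^{-1}\omega^{-L}+O(\omega^{-L-1})$. By (G2), every column $Te_j$ has exact order $\omega^{-L}$ at infinity. At zero, it is nonzero for $j\in S$ and vanishes to order exactly one for $j\notin S$.

By (G1), the injectivity of $U$ and the Smith normal form, there are polynomial matrices $X,Y$ with $XUC+YA=I$. Therefore

$$A^{-1}=XT+Y.\tag{7}$$

*Step 1: matching the columns.* Let $q=\det A\cdot\det A'$. Then $qT$ and $qT'$ are polynomial matrices, say of degree at most $D$. Filter $\hat z$ by $q$ and keep the times $-D,\dots,2D$. In each model, the resulting vector is a constant plus a finite linear combination of independent scalar noises.

The coefficient vector of $\epsilon_{j,0}$ is nonzero and supported on the times $0,\dots,D$. By Lemma 4, it is proportional to the coefficient vector of some $\epsilon'_{\sigma(j),n_j}$. Their supports overlap, so $|n_j|\le D$, and the window truncates neither response. Thus

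$$Te_j=c_j\,\omega^{n_j}\,T'e_{\sigma(j)},\qquad c_j\ne0.\tag{8}$$

Suppose $\sigma(i)=\sigma(j)$ with $i\ne j$. Then $Te_i=c\,\omega^nTe_j$ for some $c$ and $n$, and the orders at infinity give $n=0$. By (7), $A^{-1}(e_i-ce_j)$ is a polynomial. It tends to zero at infinity, so it vanishes, which is impossible. Hence $\sigma$ is injective and $d'=d$.

*Step 2: the lag.* Define $\Pi(\omega)e_j=c_j\omega^{n_j}e_{\sigma(j)}$, so that $T=T'\Pi$. By (7),

$$\Omega:=A^{-1}\Pi^{-1}A'=XU'C'+Y\Pi^{-1}A'\tag{9}$$

is a Laurent polynomial matrix. Taking determinants and using $\det A(0)=1$, we find that $\det A$ divides $\det A'$. Hence $dL\le\deg\det A'\le dL'$. So $L'=L$ and $A'_L$ is invertible.

*Step 3: the delays vanish.* Now $T'=O(\omega^{-L})$ at infinity, so (8) gives $n_j\ge0$ for all $j$.

For $j\in S$, the column $Te_j$ is nonzero at zero. Hence $n_j=0$ and $\sigma(j)\in S'$. Since $|S|=|S'|$, we have $\sigma(S)=S'$.

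For $j\notin S$, the column $T'e_{\sigma(j)}$ therefore vanishes at zero. As $Te_j$ vanishes to order exactly one, again $n_j=0$. Thus $\Pi$ is a constant scaled permutation matrix.

*Step 4: the transition matrices.* By (9), $\Omega$ is now a polynomial. It is bounded at infinity, so it equals $\Omega(0)=\Pi^{-1}$. This gives $A'(\omega)=\Pi A(\omega)\Pi^{-1}$. Evaluating $T=T'\Pi$ at zero gives $UC=U'C'\Pi$.

*Step 5: genericity.* Invertibility of $A_L$ and (G2) fail only within a proper algebraic set. By the Hautus test, (G1) is equivalent to observability of the companion pair $(H,F)$ before taking the quotient. This holds exactly when the sum of the squared maximal minors of the observability matrix is nonzero. That sum is a polynomial in the coefficients.

To see that the polynomial is not identically zero, take $A_L$ to be half the permutation matrix of a $d$-cycle, and set the other matrices to zero. A vector in $\ker A(\omega)$ with one zero coordinate then has all coordinates zero. So (G1) holds in this example for every nonempty $S$. ∎
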